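\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\large\bf Coordinate Descent for MCP/SCAD Penalized Least Squares Converges in Every Order, Except at Finitely Many Concavities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Coordinate descent (CD) is the standard solver for MCP/SCAD penalized least squares. Its convergence theory restricts the order of the updates, whereas active set strategies may leave a coordinate untouched for an unbounded time. We remove the restriction. For every design and all but finitely many values of the concavity parameter, the iterates have finite length in every order, with a bound that does not depend on the order. If each coordinate is updated infinitely often, they converge to a stationary point, linearly in the number of completed rounds, however long the rounds are. No accumulation point is assumed. The same conclusions hold for the Lasso, $\ell_1$ logistic regression and convex bound-constrained quadratic programs. The exceptional values are given by an eigenvalue condition, and they are exactly those at which our length bound fails. At these values CD still converges if the $r$th round has $o(r)$ steps, but it can diverge to infinity with rounds of $O(r)$ steps.

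\section{Introduction}

In sparse linear regression one observes
\begin{equation}
b=Ax^*+\xi,
\end{equation}
where $x^*\in\R^p$ is sparse, $\xi\in\R^n$ is noise, and the design $A\in\R^{n\times p}$ has columns $A_1,\dots,A_p$ of unit Euclidean norm. We make no assumption on the rank of $A$. To reduce the bias of the Lasso \cite{Tib}, one estimates $x^*$ by solving
\begin{equation}\label{model}
\min_{x\in\R^p}F(x)=\frac12\|Ax-b\|^2+\sum_{j=1}^p\rho(x_j),
\end{equation}
where $\rho=\rho_{\lambda,\tau}$, $\lambda>0$, is the MCP \cite{Zhang} or the SCAD penalty \cite{FanLi}. Both are even and continuous, vanish at zero, and satisfy for $t>0$
\begin{equation}\label{pen}
\begin{array}{lll}
\text{MCP }(\tau>1):&\rho'(t)=\gamma(\tau\lambda-t)_+,&\gamma=1/\tau,\\[1mm]
\text{SCAD }(\tau>2):&\rho'(t)=\min\{\lambda,\gamma(\tau\lambda-t)_+\},&\gamma=1/(\tau-1).
\end{array}
\end{equation}
In both cases $\gamma\in(0,1)$, and $\rho''\in\{0,-\gamma\}$ away from finitely many breakpoints.

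Problem \eqref{model} is usually solved by coordinate descent \cite{BH,MFH}. The early analyses rest on \cite{Tseng} and show that cluster points are stationary. Jiao, Li, Liu and Lu \cite{JLLL} combined the Kurdyka--{\L}ojasiewicz (KL) framework of \cite{ABS} with the KL exponent found in \cite{LiPong}. They proved that cyclic CD converges linearly if its iterates have an accumulation point, and asked whether that hypothesis can be removed. KL arguments also cover essentially cyclic orders, in which each coordinate is updated within a fixed number of steps \cite{XuYin}. For related polyhedral problems, the error bounds of Luo and Tseng \cite{LTa,LTb} give linear convergence without assuming boundedness. They too restrict the order.

Practical solvers do not sweep cyclically. They iterate on an active set until it settles, and only then return to the other coordinates \cite{FHT,ZLZ}. The waiting time of a coordinate depends on the data and is not bounded in advance. It is therefore natural to ask whether CD converges in \emph{every} order. This is known as free steering.

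The results on free steering that we know of use convexity. The uniformly convex case is classical \cite{OR}. For degenerate convex problems, \cite{TB,Kiwiel,HD} study dual coordinate methods and prove convergence of the primal variable, which in our notation corresponds to $Ax^k$ and not to $x^k$. The closest result is due to G\"unt\"urk and Thao \cite{GT}. They show that products of projections onto finitely many subspaces of $\R^n$ have finite length in every order, which covers least squares without a penalty. A related bound for averaging dynamics is in \cite{Chazelle}. On the negative side, Powell \cite{Powell} gave a function on which cyclic CD does not converge. Its coordinate subproblems are not strictly convex, unlike those of \eqref{model}.

In this paper we answer the question for \eqref{model}. Each design has a finite set of \emph{resonant} values of $\tau$. For every other $\tau$, every order and all $s\le t$, we prove
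\[
\sum_{k=s}^{t-1}\|x^{k+1}-x^k\|\le C(A,\tau)\Big(\sqrt{\Delta}+\frac{\Delta}{\lambda}\Big),\qquad \Delta=F(x^s)-F(x^t).
\]
Convergence and a linear rate follow. The inequality fails at every resonant $\tau$. In the resonant case we also find the rate of growth of the waiting times at which convergence can be lost. Table \ref{tab} summarizes the results. A round is a shortest run of steps that updates every coordinate. To our knowledge, finite length in every order is new even for the Lasso.

\begin{table}[ht]
\centering
\caption{Behavior of CD when the $r$th round has $T_r$ steps.}\label{tab}
\small
\begin{tabular}{lll}
\hline
order&$\tau$ nonresonant&$\tau$ resonant\\ \hline
$T_r=o(r)$&linear rate in $r$&converges, with finite length\\
$T_r=O(r)$&linear rate in $r$&$\|x^k\|\to\infty$ is possible\\
$T_r$ arbitrary&linear rate in $r$&bounded cycling is also possible\\ \hline
\end{tabular}
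\end{table}

The proof is an induction on the number of coordinates in use, a device taken from the theory of products of projections \cite{Meshulam,GT}. That theory relies on nonexpansiveness, which MCP and SCAD updates lack. We replace it by a KL inequality that is uniform over all ways of freezing some of the coordinates.

Section 2 contains the convergence analysis. Section 3 shows that it is sharp, and Section 4 concludes.

\section{Convergence rate analysis of CD in every order}

\subsection{Coordinate descent}

As a function of one coordinate, $F$ is strongly convex with modulus $1-\gamma$. Each step of the following algorithm is therefore uniquely defined, and a zero of the partial derivative is the coordinate minimizer.

\begin{algorithm}[H]
\caption{Coordinate descent in an arbitrary order}
\begin{algorithmic}
\State Given $x^0\in\R^p$, $\lambda$ and $\tau$
\For{$k=0,1,2,\dots$}
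\State Choose any $i=i_k\in[p]=\{1,\dots,p\}$ and put $c^k=x_i^k+A_i^T(b-Ax^k)$.
\State Set $x_i^{k+1}=\arg\min_t\frac12(t-c^k)^2+\rho(t)$ and $x_j^{k+1}=x_j^k$ for $j\ne i$.
\EndFor
\end{algorithmic}
\end{algorithm}

The order $(i_k)$ may depend on the data and the iterates in any way. It is \emph{fair} if every index occurs infinitely often. For a fair order let $t_0=0$, and let $t_r$ be the first time at which the steps $t_{r-1}\le k<t_r$ have updated every coordinate. These $T_r=t_r-t_{r-1}$ steps form the $r$th \emph{round}. For cyclic CD a round is a sweep. Since an order may repeat one index many times, rates must be measured in rounds.

\begin{Definition}
The value $\tau$ is \emph{resonant} for $A$ if there is $v\in\R^p$ with
\begin{equation}\label{res}
Av\ne0\qquad\text{and}\qquad A_j^TAv\in\{0,\gamma v_j\}\quad\text{for all }j\in\supp v.
\end{equation}
\end{Definition}

\begin{Proposition}\label{rare}
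For either penalty, a design has at most $p3^p$ resonant values. If $n\ge2$ and $\tau$ is fixed, then $\tau$ is nonresonant for almost every design with unit columns.
\end{Proposition}

\begin{proof}
Let $v$ satisfy \eqref{res}. Split its support $J$ into $J_0=\{j\in J:A_j^TAv=0\}$ and $J_1=J\setminus J_0$. Let $P_0$ be the orthogonal projector onto $(\range A_{J_0})^\perp$. Then $0\ne Av=P_0A_{J_1}v_{J_1}$, so $v_{J_1}$ is an eigenvector of $A_{J_1}^TP_0A_{J_1}$ with eigenvalue $\gamma$. There are $3^p$ pairs $(J_0,J_1)$, which proves the first claim.

Now fix $\gamma$ and a pair $(J_0,J_1)$. If $|J_0|\ge n$, then $P_0=0$ for almost every $A$. Otherwise, resonance through this pair forces $\det(A_J^TA_J-\gamma D)=0$, where $D$ is the diagonal indicator matrix of $J_1$. The determinant is analytic on a connected product of spheres. It is nonzero when the columns in $J_0$ are $e_1,\dots,e_{|J_0|}$ and those in $J_1$ all equal $e_n$. Hence it is nonzero almost everywhere.
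\end{proof}

\subsection{Preliminaries on nonsmooth analysis}

In this subsection we consider a general function
\[
F(x)=f(x)+\sum_{j=1}^p\rho_j(x_j).
\]
Here $f\in C^1(\R^p)$, and each $\rho_j$ is finite and continuous on a closed interval and equals $+\infty$ elsewhere. Let $\partial$ denote the limiting subdifferential \cite{RW}. For $I\subseteq[p]$ put
\[
R_j(x)=\dist\big(0,\nabla_jf(x)+\partial\rho_j(x_j)\big),\qquad R_I(x)=\Big(\sum_{j\in I}R_j(x)^2\Big)^{1/2}.
\]
A point is stationary if $R_{[p]}(x)=0$. An \emph{$I$-slice} is an affine space obtained by fixing the coordinates outside $I$.

\begin{Definition}
$F$ has the \emph{sliced KL property} on $\Omega\subseteq\operatorname{dom}F$, with constants $M,K\ge1$ and $\varepsilon\in(0,\infty]$, if the following holds. For every $I$ and every $I$-slice $S$ there is a set $V$ of at most $M$ real numbers such that
\begin{equation}\label{skl}
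x\in S\cap\Omega,\quad R_I(x)<\varepsilon\quad\Longrightarrow\quad\dist(F(x),V)\le KR_I(x)^2.
\end{equation}
\end{Definition}

This is a KL inequality with exponent $1/2$ whose constants do not depend on the slice. We do not require the elements of $V$ to be critical values. This freedom matters, because critical points appear and disappear as the slice moves.

Suppose that $f(x)=\frac12x^TQx-a^Tx+\text{const}$ with $Q$ symmetric, and that each $\rho_j$ is piecewise quadratic. Partition $\operatorname{dom}\rho_j$ into finitely many \emph{pieces}, each a single point or an open interval on which $\rho_j$ is quadratic. A \emph{cell} is a product of pieces. Given a cell and a set $J$ of coordinates whose pieces are intervals, write $\rho_j'(t)=\rho_j''t+\ell_j$ on these pieces and put
\[
H=Q_{JJ}+\operatorname{diag}(\rho_j'')_{j\in J}.
\]
There are finitely many such matrices. We use the condition
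\begin{itemize}
\item (\textbf{N}) For each such $H$, every $v\in\ker H$, extended by zeros, satisfies $Qv=0$.
\end{itemize}

\begin{Proposition}\label{plq}
Let $F$ be piecewise quadratic as above, and let $\Omega=\operatorname{dom}F$.
\begin{enumerate}[(a)]
\item Inequality \eqref{skl} holds for $I=[p]$ and some $\varepsilon>0$. Here $M$ is the number of cells, and $K$ depends only on the matrices $H$.
\item Under {\rm(\textbf{N})}, $F$ has the sliced KL property with the same $M$ and $K$.
\item If $\tau$ is nonresonant, then \eqref{model} has the sliced KL property with $M$, $K$ and $\varepsilon/\lambda$ depending only on $A$ and $\tau$. For MCP one can take $\varepsilon=\infty$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Fix an $I$-slice $S$ and a cell $P$ that meets it. Let $J$ consist of those $j\in I$ whose piece is an interval. On $P\cap S$ the vector $x_{J^c}$ has a constant value $z$. Thus $F$ agrees there with a quadratic polynomial $\phi(x_J)$, and
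\[
\nabla\phi(x_J)=Hx_J+Q_{JJ^c}z-a_J+\ell_J,\qquad\|\nabla\phi(x_J)\|\le R_I(x).
\]
Let $\Pi$ be the orthogonal projector onto $\ker H$. The vector
\[
\pi=\Pi\nabla\phi(x_J)=\Pi(Q_{JJ^c}z-a_J+\ell_J)
\]
does not depend on $x_J$. If $\pi\ne0$, then $R_I\ge\|\pi\|$ on $P\cap S$. If $\pi=0$, then $\phi$ has a critical point in $\R^J$, possibly outside the cell. Its critical value $\phi^*$ satisfies
\[
|F(x)-\phi^*|=\tfrac12\big|\nabla\phi^TH^\dagger\nabla\phi\big|\le\tfrac12\|H^\dagger\|R_I(x)^2\qquad(x\in P\cap S),
\]
where $H^\dagger$ is the pseudoinverse. If $J$ is empty, take $\phi^*$ to be the constant $\phi$. Let $V$ collect the values $\phi^*$ over all cells. Then \eqref{skl} holds provided $\varepsilon\le\|\pi\|$ for every nonzero $\pi$ that occurs.

\begin{enumerate}[(a)]
\item For $I=[p]$ there is one slice, so there are finitely many vectors $\pi$.
\item Condition (\textbf{N}) gives $\Pi Q_{JJ^c}=0$. Hence $\pi=\Pi(\ell_J-a_J)$ takes finitely many values over all slices.
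\item Here $Q=A^TA$ and $a=A^Tb$. If $Hv=0$, then $A_j^TAv=-\rho_j''v_j\in\{0,\gamma v_j\}$ for $j\in J$. Nonresonance gives $Av=0$. Thus (\textbf{N}) holds and $\Pi a_J=0$, so $\pi=\Pi\ell_J$. By \eqref{pen}, $\pi/\lambda$ lies in a finite set determined by $A$ and $\tau$. Moreover, $Hv=0$ and $Av=0$ give $\rho_j''v_j=0$. For MCP, $\rho_j''=0$ implies $\ell_j=0$. Hence $v^T\ell_J=0$, and $\pi$ always vanishes.\qedhere
\end{enumerate}
\end{proof}

Next we state conditions on the iterates. Suppose that step $k$ updates a nonempty block $B_k\subseteq[p]$ and leaves the other coordinates fixed. Fairness and rounds are defined as before. Write $d_k=\|x^{k+1}-x^k\|$. For constants $\theta,L>0$ and $c\ge0$, assume:
\begin{itemize}
\item (\textbf{H1}) $F(x^k)-F(x^{k+1})\ge\theta d_k^2$;
\item (\textbf{H2}) $R_{B_k}(x^{k+1})\le c\,d_k$;
\item (\textbf{H3}) the iterates lie in a set $\Omega\subseteq\operatorname{dom}F$ on which $F$ is bounded below and $\nabla f$ is $L$-Lipschitz.
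\end{itemize}
These are modeled on the conditions in \cite{ABS}. However, (\textbf{H2}) concerns only the updated block, and (\textbf{H3}) requires no accumulation point.

A \emph{segment} is a run of steps $s\le k<t$. Its \emph{length} is $\sum_{k=s}^{t-1}d_k$, and its \emph{decrease} is $F(x^s)-F(x^t)$.

\begin{Proposition}\label{length}
Assume {\rm(\textbf{H1})--(\textbf{H3})} and the sliced KL property on $\Omega$. There are $C<\infty$ and $q\in(0,1)$, depending only on $p,\theta,c,L,M,K$, with the following properties.
\begin{enumerate}[(a)]
\item Every segment with decrease $\Delta$ has length at most $C(\sqrt\Delta+\Delta/\varepsilon)$.
\item The iterates converge to a point $\hat x$, and $R_j(\hat x)=0$ for every $j$ that is updated infinitely often.
\item For a fair order, $\sup_{k\ge t_r}\|x^k-\hat x\|=O(q^r)$.
\item Put $E=F(x^0)-\inf_\Omega F$. For every $\eta>0$, the number of steps with $d_k>\eta$ is at most $C(1+E/\varepsilon^2)\big(1+\log_+(E/\eta^2)\big)^p$.
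\end{enumerate}
\end{Proposition}

\begin{proof}
We begin with two estimates. Suppose that the segment $s\le k<t$ updates coordinate $j$, for the last time at step $k$. Then $x_j^t=x_j^{k+1}$, so
\[
R_j(x^t)\le c\,d_k+L\|x^t-x^{k+1}\|.
\]
Hence, if the segment updates every coordinate in $I$,
\begin{equation}\label{stale}
R_I(x^t)\le L_0\sum_{k=s}^{t-1}d_k,\qquad L_0=\sqrt p\,(c+L).
\end{equation}

Second, let $F_0\ge F_1\ge\dots\ge F_N$ be numbers with $F_0-F_N\le\Delta$, and put $\Delta_r=F_{r-1}-F_r$. Suppose that $|V|\le M$ and $\dist(F_r,V)\le\kappa\Delta_r$ for $1\le r\le N$. Fix $h>0$. The values $F_r$ with $h/2<\Delta_r\le h$ lie in $M$ intervals of length $2\kappa h$. By monotonicity they are more than $h/2$ apart. Therefore
\begin{equation}\label{count}
\#\{r:h/2<\Delta_r\le h\}\le M(4\kappa+1).
\end{equation}
Summing over $h=2^{-i}\Delta$, $i\ge0$, gives
\begin{equation}\label{roots}
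\sum_{r=1}^N\sqrt{\Delta_r}\le4M(4\kappa+1)\sqrt\Delta.
\end{equation}

(a) Put $C_0=0$, and for $1\le m\le p$ define
\[
D_m=C_{m-1}+\theta^{-1/2},\quad\kappa_m=KL_0^2D_m^2,\quad C_m=C_{m-1}+4M(4\kappa_m+1)D_m.
\]
Let $\Delta_*=(\varepsilon/(2L_0C_p))^2\in(0,\infty]$. We prove the following claim by induction on $m$.
\begin{quote}
A segment that updates at most $m$ distinct coordinates and has decrease $\Delta\le\Delta_*$ has length at most $C_m\sqrt\Delta$.
\end{quote}
For $m=0$ the segment is empty. Now let the set $I$ of updated coordinates have $m\ge1$ elements. All iterates of the segment lie in one $I$-slice. Let $V$ be the set given by \eqref{skl} for this slice.

Starting from the left, cut the segment into shortest runs that update all of $I$. This leaves a remainder that updates fewer than $m$ coordinates. Let $\Delta_r$ be the decrease of the $r$th run, and $F_r$ the value of $F$ at its end. Without its last step, the run updates at most $m-1$ coordinates. By induction and (\textbf{H1}), its length is thus at most $D_m\sqrt{\Delta_r}$. By \eqref{stale}, at its end
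\[
R_I\le L_0D_m\sqrt{\Delta_r}<\varepsilon.
\]
So \eqref{skl} applies and yields
\begin{equation}\label{round}
\dist(F_r,V)\le\kappa_m\Delta_r.
\end{equation}
By \eqref{roots}, the runs have total length at most $4M(4\kappa_m+1)D_m\sqrt\Delta$. The remainder has length at most $C_{m-1}\sqrt\Delta$. This proves the claim.

Cut a general segment into parts, closing each part as soon as its decrease exceeds $\Delta_*$. There are at most $1+\Delta/\Delta_*$ parts. Each consists of a segment covered by the claim and at most one further step. Its length is therefore at most $2C_p$ times the square root of its decrease. By the Cauchy--Schwarz inequality, the total length is at most
\[
2C_p\sqrt{\Delta(1+\Delta/\Delta_*)}\le2C_p\sqrt\Delta+4L_0C_p^2\,\Delta/\varepsilon.
\]

(b) Since $F$ is bounded below on $\Omega$, part (a) gives $\sum_kd_k<\infty$. So the iterates converge. Along the steps that update $j$, (\textbf{H2}) gives $R_j(x^{k+1})\to0$. The graph of $\partial\rho_j$ is closed, because $\rho_j$ is continuous on its closed domain. Hence $R_j(\hat x)=0$.

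(c) Let $F_r=F(x^{t_r})$ and $g_r=F_r-F(\hat x)\downarrow0$. For large $r$ we have $g_{r-1}\le\Delta_*$, so \eqref{round} holds with $m=p$. Letting $r\to\infty$ shows that $F(\hat x)\in V$. Since $V$ is finite, $\dist(F_r,V)=g_r$ for large $r$. Thus
\[
g_r\le\kappa_p(g_{r-1}-g_r),\quad\text{that is,}\quad g_r\le q^2g_{r-1}\ \text{ with }\ q^2=\frac{\kappa_p}{1+\kappa_p}.
\]
For such $r$ and all $k\ge t_r$, the claim gives $\|x^k-\hat x\|\le C_p\sqrt{g_r}$.

(d) Call a step long if $d_k>\eta$. A run containing a long step has $\Delta_r>\theta\eta^2$. By \eqref{count}, the decomposition in the claim has at most
\[
N_*=M(4\kappa_p+1)\Big(1+\max\Big\{0,\log_2\frac{E}{\theta\eta^2}\Big\}\Big)
\]
such runs. Let $n_m$ be the largest number of long steps in a segment covered by the claim at level $m$. Then $n_0=0$ and $n_m\le N_*(n_{m-1}+1)+n_{m-1}$, so $n_p+1\le(N_*+1)^p$. Now sum over the at most $1+E/\Delta_*$ parts used in (a).
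\end{proof}

\subsection{Linear convergence rate}

\begin{Theorem}\label{main}
Let $A$ be any design, and let $\tau$ be nonresonant for $A$. There are $C<\infty$ and $q\in(0,1)$, depending only on $A$, $\tau$ and the choice of MCP or SCAD, such that Algorithm 1 satisfies the following for every $b$, $\lambda$, $x^0$ and every order.
\begin{enumerate}[(a)]
\item For all $s\le t$, with $\Delta=F(x^s)-F(x^t)$,
\begin{equation}\label{mainineq}
\sum_{k=s}^{t-1}\|x^{k+1}-x^k\|\le C\big(\sqrt\Delta+\Delta/\lambda\big).
\end{equation}
For MCP the term $\Delta/\lambda$ can be omitted.
\item The iterates have finite length and converge to a point $\hat x$.
\item If the order is fair, then $\hat x$ is stationary and $\sup_{k\ge t_r}\|x^k-\hat x\|=O(q^r)$.
\item For every $\eta>0$, the number of steps longer than $\eta$ is at most
\[
C\Big(1+\frac{F(x^0)}{\lambda^2}\Big)\Big(1+\log_+\frac{F(x^0)}{\eta^2}\Big)^p.
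\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Strong convexity in each coordinate gives (\textbf{H1}) with $\theta=(1-\gamma)/2$. Exact minimization gives (\textbf{H2}) with $c=0$. Since $F\ge0$, (\textbf{H3}) holds with $\Omega=\R^p$ and $L=\|A\|^2$. Apply Propositions \ref{plq}(c) and \ref{length}.
\end{proof}

The factor implicit in (c) depends on the run, while the bounds in (a) and (d) are uniform. The proof applies to every method satisfying (\textbf{H1}) and (\textbf{H2}), with constants that also depend on $\theta$ and $c$. For example, CD steps may be mixed freely with proximal gradient steps on arbitrary blocks, with step sizes in a compact subset of $(0,\|A\|^{-2})$.

Resonance does no harm if the rounds grow slowly enough.

\begin{Theorem}\label{slow}
For every $A$ and every $\tau$ there is $c_0>0$ with the following property. If the order is fair and $T_r\le c_0r$ for all large $r$, then for every $b$, $\lambda$ and $x^0$ the iterates of Algorithm 1 have finite length and converge to a stationary point.
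\end{Theorem}

\begin{proof}
Let $g_r=F(x^{t_r})-\lim_kF(x^k)$. By (\textbf{H1}) and the Cauchy--Schwarz inequality, round $r$ has length at most $(T_r(g_{r-1}-g_r)/\theta)^{1/2}$. Estimate \eqref{stale} did not use the sliced KL property, so
\begin{equation}\label{crude}
R_{[p]}(x^{t_r})^2\le L_0^2\,T_r(g_{r-1}-g_r)/\theta.
\end{equation}
Take $V$, $K$ and $\varepsilon$ from Proposition \ref{plq}(a). For large $r$ we have $g_r\le K\varepsilon^2$. We also have $g_r\le\dist(F(x^{t_r}),V)$ for large $r$, whether or not the limiting value belongs to the finite set $V$. Hence $g_r\le KR_{[p]}(x^{t_r})^2$.

Put $c_0=\theta/(3KL_0^2)$. Then \eqref{crude} gives $(1+3/r)g_r\le g_{r-1}$ for large $r$, so $g_r=O(r^{-3})$. The rounds $N<r\le2N$ have total length at most
\[
\Big(\frac{g_N}{\theta}\sum_{N<r\le2N}T_r\Big)^{1/2}=O(N^{-1/2}).
\]
Summing over $N=2^i$ gives finite length. Stationarity follows as in Proposition \ref{length}(b).
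\end{proof}

This covers cyclic and randomly permuted sweeps. It also covers independent sampling with fixed positive probabilities, for which $T_r=O(\log r)$ almost surely.

Convex problems have no exceptional case. The first class below is of the type that Luo and Tseng \cite{LTa} treated under the almost cyclic and Gauss--Southwell rules.

\begin{Theorem}\label{convex}
Consider either of the following problems.
\begin{enumerate}[(i)]
\item $F(x)=g(Ax)+\sum_j\rho_j(x_j)$ attains its minimum, $g\in C^2(\R^n)$ has a positive definite Hessian everywhere, and each $\rho_j$ is a proper polyhedral convex function.
\item $F(x)=\frac12x^TQx-a^Tx$ is restricted to a product of closed intervals and is bounded below there. The matrix $Q$ has positive diagonal, and it is either positive semidefinite or has no vanishing principal minor.
\end{enumerate}
Then exact CD, from any $x^0\in\operatorname{dom}F$ and in every order, satisfies (a)--(d) of Proposition \ref{length}. The constants $C$, $q$ and $\varepsilon$ do not depend on the order.
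\end{Theorem}

\begin{proof}
(i) Let $\Omega=\{x:F(x)\le F(x^0)\}$. The function $\psi(y)=\inf\{\sum_j\rho_j(x_j):Ax=y\}$ is proper, polyhedral and convex \cite[Corollary 19.3.1]{Rock}. The closed convex function $g+\psi$ has exactly one minimizer, so its sublevel sets are bounded \cite[Corollary 8.7.1]{Rock}. Hence $A\Omega$ lies in a closed ball. On that ball $\nabla g$ is Lipschitz, and $g$ is strongly convex with some modulus $\nu>0$. Thus (\textbf{H1})--(\textbf{H3}) hold with $\theta=\nu/2$ and $c=0$.

Take $S$, $P$ and $J$ as in the proof of Proposition \ref{plq}. On $P\cap S$, the gradient of $F$ in $x_J$ is $u(x)=A_J^T\nabla g(Ax)+\ell_J$. If $\ell_J\notin\range A_J^T$, then $R_I(x)\ge\dist(\ell_J,\range A_J^T)$. This is one of finitely many positive numbers, and we take $\varepsilon$ below all of them. Otherwise $u(x)\in\range A_J^T$, and for $x,x'\in P\cap S\cap\Omega$,
\[
F(x')-F(x)\ge u(x)^T(x'-x)_J+\frac\nu2\|A(x'-x)\|^2\ge-\frac{\|A_J^\dagger\|^2}{2\nu}R_I(x)^2.
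\]
So \eqref{skl} holds when $V$ consists of the infima of $F$ over the nonempty sets $P\cap S\cap\Omega$.

(ii) If $Q_{JJ}v=0$, then either hypothesis gives $Qv=0$ for the extension of $v$ by zeros. So (\textbf{N}) holds, and Proposition \ref{plq}(b) applies. Conditions (\textbf{H1})--(\textbf{H3}) hold with $\theta=\min_jQ_{jj}/2$ and $c=0$.
\end{proof}

Class (i) contains the Lasso, $\ell_1$ penalized logistic regression, nonnegative least squares, and the dual of the support vector machine without offset. The set of minimizers need not be a single point, or even bounded.

\section{Sharpness of the analysis}

\subsection{Nonresonance is necessary}

\begin{Theorem}\label{necessary}
Let $\tau$ be resonant for $A$, and let $\lambda>0$. There is $c_1>0$ such that, for every $\delta>0$, some choice of $b$, $x^0$, the order and $t$ gives
\[
\|x^t-x^0\|\ge c_1,\qquad F(x^0)-F(x^t)\le\delta.
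\]
Consequently, \eqref{mainineq} holds with a constant $C(A,\tau)$ if and only if $\tau$ is nonresonant.
\end{Theorem}

\begin{proof}
Choose $v$ satisfying \eqref{res} with minimal support $J$. We identify vectors supported on $J$ with elements of $\R^J$. There is a diagonal $0$--$1$ matrix $D$ such that $Hv=0$ for $H=A_J^TA_J-\gamma D$.

If $0\ne u\in\ker H\cap\ker A_J$, then subtracting a suitable multiple of $u$ from $v$ gives a solution of \eqref{res} with smaller support. So this intersection is trivial, and $\range H+\range A_J^T=\R^J$. Let $G$ be the lower triangular part of $H$, including its positive diagonal. We can choose $w\in\R^n$ and $y\in\R^J$ with
\begin{equation}\label{drift}
Gv=A_J^Tw-Hy.
\end{equation}

Fix a small $\eta>0$, and define $\bar x$, supported on $J$, by
\[
\bar x_j=2\tau\lambda\ \text{ if }D_{jj}=0,\qquad\bar x_j=\sgn(v_j)\tau\lambda-\eta v_j\ \text{ if }D_{jj}=1.
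\]
Near $\bar x_j$ the penalty is quadratic with $\rho''=-\gamma D_{jj}$. Also $\rho'(\bar x_j)=\eta\gamma D_{jj}v_j=\eta A_j^TAv$. For $\sigma>0$ put $b=A\bar x+\eta Av+\sigma w$. For all $h\in\R^J$ in a neighborhood of zero that does not depend on $\sigma$,
\[
F(\bar x+h)=F(\bar x)+\tfrac12h^THh-\sigma w^TA_Jh.
\]

Sweep repeatedly through $J$ in increasing order, starting from $h=\sigma y$. Inside the neighborhood, a sweep takes $h$ to the point $h'$ determined by
\[
G(h'-h)=\sigma A_J^Tw-Hh.
\]
By \eqref{drift} and $Hv=0$, after $m$ sweeps we have $h=\sigma y+m\sigma v$. Take $m=\lfloor c_2/\sigma\rfloor$ with $c_2>0$ small and fixed. For small $\sigma$, all intermediate points stay in the neighborhood. As $\sigma\to0$, the displacement tends to $c_2\|v\|$, while the decrease $m\sigma^2w^TAv$ tends to zero.
\end{proof}

\subsection{Divergence and cycling}

The preceding proof shows that at resonance CD can travel a fixed distance at almost no cost. We now use two further coordinates to reverse this motion again and again. Put $\beta=\sqrt{1-\gamma}$, $\omega=\sqrt{\gamma/3}$ and
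\begin{equation}\label{design}
A=\begin{pmatrix}1&1&0&0&\beta\\0&0&1&0&\omega\\0&0&0&1&\omega\\0&0&0&0&\omega\end{pmatrix}.
\end{equation}
The columns have unit norm, and $v=(-\beta,0,0,0,1)^T$ satisfies \eqref{res}.

\begin{Theorem}\label{counter}
Consider MCP or SCAD with any $\lambda>0$ and any admissible $\tau$.
\begin{enumerate}[(a)]
\item For the design \eqref{design} there are $b$, $x^0$ and a fair order with $T_r=O(r)$ such that $\|x^k\|\to\infty$.
\item Delete the second column of \eqref{design}, which leaves an invertible matrix. There are $b$, $x^0$ and a fair order with $T_r=O(r\log^2r)$ such that the iterates are bounded, and their cluster points form a nondegenerate line segment containing no stationary point.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let
\[
\bar x=\big(-2\tau\lambda,\ 2\tau\lambda,\ 2\tau\lambda,\ 2\tau\lambda,\ (1+\tau)\lambda/2\big)^T,\qquad b=A\bar x+\frac{\rho'(\bar x_5)}{\omega}e_4.
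\]
Then $\bar x$ is stationary. Let $U$ be the open set on which $x_1<-\tau\lambda$, $x_2,x_3,x_4>\tau\lambda$ and $\lambda<x_5<\tau\lambda$. For $\bar x+h\in U$,
\begin{equation}\label{local}
F(\bar x+h)-F(\bar x)=\tfrac12(h_1+h_2+\beta h_5)^2+\tfrac12h_3^2+\tfrac12h_4^2+\omega h_5(h_3+h_4).
\end{equation}
As long as the resulting points lie in $U$, the updates act as follows:
\begin{itemize}
\item updating coordinate $1$ or $2$ makes $h_1+h_2=-\beta h_5$;
\item updating coordinate $j\in\{3,4\}$ makes $h_j=-\omega h_5$;
\item updating coordinate $5$ makes $h_5=-(h_1+h_2)/\beta-\omega(h_3+h_4)/\beta^2$.
\end{itemize}

Let $N_1\le N_2\le\cdots$ be positive integers. The order consists of phases $m=1,2,\dots$. In an odd phase we repeat the pair of indices $(5,1)$ exactly $N_m$ times and then update coordinate $3$. In an even phase we repeat $(5,2)$ exactly $N_m$ times and then update coordinate $4$. Two consecutive phases update every coordinate. Hence round $r$ meets at most three phases, all among the first $2r$, and
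\begin{equation}\label{Tr}
T_r\le3(2N_{2r}+1).
\end{equation}

Start from $h=(0,-\beta y_1,-\omega y_0,-\omega y_1,y_1)^T$, where $y_0$ and $y_1$ are chosen below. Let $y_m$ be the value of $h_5$ at the start of phase $m$. By induction, at that moment $h_1+h_2=-\beta y_m$, and $h_3,h_4$ hold the values $-\omega y_{m-1}$ and $-\omega y_m$. The older of these is overwritten at the end of the phase. Each pair of steps in phase $m$ adds $\mu(y_{m-1}+y_m)$ to $h_5$, where $\mu=\omega^2/\beta^2$. So $h_5$ moves monotonically from $y_m$ to
\begin{equation}\label{rec}
y_{m+1}=y_m+\mu N_m(y_{m-1}+y_m).
\end{equation}

We seek a solution $y_m=(-1)^ma_m$ with $a_m=a_0q_1\cdots q_m>0$. For such a sequence, \eqref{rec} is equivalent to
\begin{equation}\label{cf}
q_m=\Big(1+\frac{1+q_{m+1}}{\mu N_m}\Big)^{-1},\qquad m\ge1.
\end{equation}
The right side is a continuous function of $q_{m+1}$ that maps $[0,1]$ into itself. Any finite number of these equations can therefore be solved backwards. By compactness, all of them have a common solution in $[0,1]^{\mathbb N}$. It satisfies
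\begin{equation}\label{qbound}
\Big(1+\frac{2}{\mu N_m}\Big)^{-1}\le q_m<1.
\end{equation}

Choose $0<a_0<(\tau-1)\lambda/2$. Then $|h_3|,|h_4|,|h_5|\le a_0$ at all times. In an odd phase $h_1$ decreases monotonically, by $\beta(a_m+a_{m+1})$ in total. In an even phase $h_2$ increases monotonically by $\beta(a_m+a_{m+1})$. Thus $h_1\le0\le h_2$ throughout, and all points lie in $U$. They are therefore the iterates of Algorithm 1.

(a) Take $N_m=\lceil2m/\mu\rceil$. Then $T_r=O(r)$ by \eqref{Tr}. By \eqref{qbound}, $q_m\ge m/(m+1)$, so $a_m\ge a_0/(m+1)$. Hence $x_1^k\to-\infty$ and $x_2^k\to+\infty$.

(b) Delete coordinate $2$, keep the labels of the others, and define $b$ by the same formula. Use the pair $(5,1)$ in every phase, and start with $h_1=-\beta y_1$. The recursion is unchanged, and now $|h_1|\le\beta a_0$. So the iterates are bounded and stay in the region where \eqref{local} holds with $h_2=0$.

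Take $N_m=\lceil m\log^2(m+1)\rceil$. Then $\sum_m1/N_m<\infty$, and \eqref{qbound} gives $a_m\downarrow a_\infty>0$. The steps of $h_5$ have size $\mu(a_{m-1}-a_m)\to0$. The cluster points are therefore exactly the points with
\[
(h_1,h_3,h_4,h_5)=(-\beta t,\,-\omega a_\infty,\,\omega a_\infty,\,t),\qquad|t|\le a_\infty.
\]
At each of them $\partial F/\partial x_4-\partial F/\partial x_3=2\omega a_\infty\ne0$.
\end{proof}

Part (a) shows that the growth rate in Theorem \ref{slow} is optimal up to the constant $c_0$. Its order satisfies the quasi-cyclic condition $\sum_r1/T_r=\infty$ of \cite{TB}, so that condition does not even guarantee an accumulation point. By \eqref{crude}, the condition does guarantee $\liminf_kR_{[p]}(x^k)=0$. Part (b) shows that this weaker conclusion can fail as soon as the rounds are slightly longer.

\subsection{The size of the constants}

The constants in Proposition \ref{length} grow very quickly with $p$, and we have not optimized them. A rate that is valid for every order cannot, however, be polynomial in the dimensions and the usual condition number.

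\begin{Proposition}\label{exp}
For all large $n$ there is a design with $p=O(n^2)$ and $AA^T=(p/n)I_n$ for which any ratio $q$ in Theorem \ref{main}(c) satisfies $q\ge1-O(2^{-n})$.
\end{Proposition}

\begin{proof}
Let $n=d+2$ and $\eta>0$, and use coordinates $(w_0,w_1,z_1,\dots,z_d)$ in $\R^n$. Consider the $2d+1$ hyperplanes
\[
z_i=0,\qquad z_i=\eta w_0\quad(1\le i\le d),\qquad\eta w_1=\sum_i2^{-i}z_i.
\]
For each $s\in\{0,1\}^d$, some $d+1$ of them intersect in the line spanned by $(1,\sum_i2^{-i}s_i,\eta s)$. Take the eight copies of this arrangement obtained by rotating the $(w_0,w_1)$-plane through multiples of $\pi/4$. As $\eta\to0$, the normalized spanning vectors tend to points of the unit circle of that plane, with angular gaps at most $2^{-d}$. For small $\eta$ they thus form a closed chain of $8\cdot2^d$ unit vectors with gaps $O(2^{-d})$. The circle meets every hyperplane through the origin, so the chain passes within $O(2^{-d})$ of every such hyperplane.

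Complete each of the $8(2d+1)$ unit normals to an orthonormal basis, and let the columns of $A$ be the vectors of all these bases. Then $AA^T=(p/n)I_n$.

First run CD without a penalty. Updating coordinate $j$ projects the residual onto $A_j^\perp$. Cycling through a set of columns makes the residual converge, with nonincreasing norm, to its projection onto the intersection of their hyperplanes \cite{Halperin}. Start with a residual on the chain. By such cycles, bring its direction within $2^{-d}$ of each vector of the chain in turn. In each tour of the chain, also update every $j$ once at the chain vector nearest to $A_j^\perp$, and then cycle back to that vector.

A tour consists of $8\cdot2^d+2p=O(2^d)$ of these operations. Each starts at an angle $O(2^{-d})$ from its target subspace, so it multiplies the residual norm by at least $1-O(4^{-d})$. Every tour updates all coordinates. Hence the residual norm after $r$ rounds is at least $(1-O(2^{-d}))^r$.

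By Theorem \ref{convex}, these iterates have finite length, and their residuals tend to zero. Translate $x^0$ and $b$, keeping the initial residual fixed, so that every coordinate always exceeds $\tau\lambda$. The same sequence is then generated by Algorithm 1. Since $\|x^{t_r}-\hat x\|\ge\|b-Ax^{t_r}\|/\|A\|$, the claim follows.
\end{proof}

\section{Conclusion}

For every design, and outside a finite set of concavity parameters, CD for MCP/SCAD penalized least squares has finite length in every order. For fair orders it converges to a stationary point, linearly in the number of rounds. The exceptional set is exactly the set on which the uniform length bound fails. On that set, linear growth of the rounds is the threshold for guaranteed convergence.

Two questions remain open. We have not shown that every resonant design admits a nonconvergent order, and we do not know which ones do. We also do not know whether the constants are polynomial in $p$ when all the matrices $H$ of Section 2.2 are well conditioned.

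\begin{thebibliography}{99}

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods. {\em Math. Program.}, 137:91--129, 2013.

\bibitem{BH} P. Breheny and J. Huang. Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. {\em Ann. Appl. Stat.}, 5:232--253, 2011.

\bibitem{Chazelle} B. Chazelle. The total $s$-energy of a multiagent system. {\em SIAM J. Control Optim.}, 49:1680--1706, 2011.

\bibitem{FanLi} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. {\em J. Amer. Statist. Assoc.}, 96:1348--1360, 2001.

\bibitem{FHT} J. Friedman, T. Hastie, and R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. {\em J. Stat. Softw.}, 33:1--22, 2010.

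\bibitem{GT} C. S. G\"unt\"urk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

\bibitem{Halperin} I. Halperin. The product of projection operators. {\em Acta Sci. Math. (Szeged)}, 23:96--99, 1962.

\bibitem{HD} H. Hundal and F. Deutsch. Two generalizations of Dykstra's cyclic projections algorithm. {\em Math. Program.}, 77:335--355, 1997.

\bibitem{JLLL} Y. Jiao, D. Li, M. Liu, and X. Lu. Coordinate descent for MCP/SCAD penalized least squares converges linearly. arXiv:2109.08850, 2021.

\bibitem{Kiwiel} K. C. Kiwiel. Free-steering relaxation methods for problems with strictly convex costs and linear constraints. {\em Math. Oper. Res.}, 22:326--349, 1997.

\bibitem{LiPong} G. Li and T. K. Pong. Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. {\em Found. Comput. Math.}, 18:1199--1232, 2018.

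\bibitem{LTa} Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. {\em J. Optim. Theory Appl.}, 72:7--35, 1992.

\bibitem{LTb} Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. {\em SIAM J. Optim.}, 2:43--54, 1992.

\bibitem{MFH} R. Mazumder, J. H. Friedman, and T. Hastie. SparseNet: coordinate descent with nonconvex penalties. {\em J. Amer. Statist. Assoc.}, 106:1125--1138, 2011.

\bibitem{Meshulam} R. Meshulam. On products of contractions. {\em Discrete Math.}, 154:307--310, 1996.

\bibitem{OR} J. M. Ortega and W. C. Rheinboldt. {\em Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem{Powell} M. J. D. Powell. On search directions for minimization algorithms. {\em Math. Program.}, 4:193--201, 1973.

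\bibitem{Rock} R. T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. {\em Variational Analysis}. Springer, 1998.

\bibitem{Tib} R. Tibshirani. Regression shrinkage and selection via the lasso. {\em J. R. Stat. Soc. Ser. B}, 58:267--288, 1996.

\bibitem{Tseng} P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. {\em J. Optim. Theory Appl.}, 109:475--494, 2001.

\bibitem{TB} P. Tseng and D. P. Bertsekas. Relaxation methods for problems with strictly convex separable costs and linear constraints. {\em Math. Program.}, 38:303--321, 1987.

\bibitem{XuYin} Y. Xu and W. Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. {\em J. Sci. Comput.}, 72:700--734, 2017.

\bibitem{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. {\em Ann. Statist.}, 38:894--942, 2010.

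\bibitem{ZLZ} T. Zhao, H. Liu, and T. Zhang. Pathwise coordinate optimization for sparse learning: algorithm and theory. {\em Ann. Statist.}, 46:180--218, 2018.

\end{thebibliography}

\end{document}
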